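\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lt}{\mathbf{L}}
\newcommand{\sys}[2]{[\![#1,#2]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Neighbourhood stability conditions with bounded conservativeness for networks whose links may fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of stable linear agents with uncertain links are considered. The link uncertainty is described by an integral quadratic constraint that admits link failure, and whose link-output block is diagonal and negative semi-definite. The main result gives one explicit condition per neighbourhood. Together, and subject to well-posedness, these imply robust stability. On every graph, they certify the gain margin of the monolithic certificate to within a factor $1+\theta\leq 2$ for time-invariant agents and multipliers, and $(2+\theta)/(2-\theta)\leq 3$ otherwise. Here $\theta\in[0,1]$ measures the offset of the uncertainty set; for a sector, it is the modulus of the centre divided by the radius. For sector bounded links, no anonymous local test of any fixed radius achieves a factor below $1+\theta$ on all graphs, and none achieves a finite factor if the sector excludes zero.
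\end{abstract}

\section{Introduction}

A stability certificate for a large network is most useful when it can be checked in small pieces. Many such decompositions are available, in both input-output and state-space terms; e.g., see~\cite{moylan,arcak,pates}. They are generally only sufficient, which leaves the question of how much stability margin is lost by checking locally.

This question is studied here for the model of networks with uncertain links due to Mariano and Cantoni. In~\cite{MC1}, they use integral quadratic constraints (IQCs)~\cite{MR} to derive a monolithic certificate, and decompose it by links. In~\cite{MC2}, they decompose it by neighbourhoods. Both results assume stability of the network with ideal links, and neither bounds the conservativeness of the decomposition.\footnote{A later variant based on edge partitions~\cite{MKC} is cited from memory; its text was not available for comparison.} The main contribution below is a set of neighbourhood conditions with such a bound. It applies to multipliers that have a diagonal negative semi-definite link-output block and admit the zero link, as is usual for dropouts and saturation. The loss in gain margin is at most a factor $1+\theta\leq 2$ for time-invariant data, where $\theta$ is the offset of the uncertainty, and at most $3$ in general. These factors do not depend on size, degree or topology, and stability of the ideal network is no longer a hypothesis. For sector bounded links, $1+\theta$ is the best worst-case factor of any local test that does not use global agent identifiers. A version of the conditions with link variables contains the conditions of~\cite{MC1,MC2} for all model data.

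Several ingredients are known. The link variables are neutral supply rates~\cite{willems,langbort}, for which converse results on acyclic networks are given in~\cite{jokic}. Exact decompositions on other graphs can be obtained by chordal embedding~\cite{pakazad}, but the pieces need not be local. Averaging of principal submatrices is used in~\cite{blekherman}, and splitting into $2\times2$ blocks via a comparison matrix in~\cite{boman}. The lower bound uses the covering argument of~\cite{angluin}; see also~\cite{ruozzi}. Recently, indistinguishable systems were used in~\cite{peng} to formulate general limits on distributed certificates. No sharp constant-factor bound of the kind given here appears to have been established before.

Notation is fixed in Section~\ref{sec:pre}, and the model is recalled in Section~\ref{sec:model}. Section~\ref{sec:main} contains the main result, the lower bound, and a comparison with~\cite{MC2}, including an example. Section~\ref{sec:conc} concludes.

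\section{Preliminaries}\label{sec:pre}

\subsection{Basic notation}
The transpose is denoted by $M'$, the adjoint by $M^*$, the Euclidean norm by $|\cdot|$, the smallest singular value by $\sigma_{\min}$, and the imaginary unit by $\jmath$. The vector of $p$ ones is $\mathbf 1_p$. For bounded self-adjoint operators, $X\preceq Y$ means that $Y-X$ is positive semi-definite, and $X\prec Y$ means that $X+\epsilon I\preceq Y$ for some $\epsilon>0$.

\subsection{Signals and systems}
Let $\Lt_2^p$ be the Hilbert space of square integrable signals $[0,\infty)\to\mathbb R^p$, and $\Lt_{2e}^p$ its extension to locally square integrable signals. A linear operator between such spaces is regarded as a matrix of operators on scalar signals, and \emph{diagonal} refers to this matrix. A system is a causal map between extended spaces that fixes zero. It is stable if it has finite $\Lt_2$ gain. The interconnection $\sys{G}{\Delta}$ is defined by
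\[
y=G(u)+d_y,\qquad u=\Delta(y)+d_u .
\]
It is well-posed if these equations define a causal map $(d_y,d_u)\mapsto(y,u)$ on the extended spaces, and stable if this map is also stable.

A bounded operator $X$ is \emph{time-invariant} if $\ip{u}{Xv}=\frac1{2\pi}\int\hat u^*\hat X\hat v\,\mathrm d\omega$, where $\hat u,\hat v$ are Fourier transforms, and the symbol $\hat X$ is measurable, essentially bounded, and conjugate symmetric in $\omega$. If $X$ is also self-adjoint, then $X\preceq0$ if and only if $\hat X(\omega)\preceq0$ almost everywhere. This is because the translates of signals on $[0,\infty)$ are dense among square integrable signals on $\mathbb R$.

\begin{theorem}[\cite{MR}; see {\cite[Thm.~1]{MC2}}]\label{thm:iqc}
Let $G$ and $\Delta$ be stable, with $G$ linear, and let $\Pi$ be bounded and self-adjoint. Suppose that for all $\alpha\in[0,1]$, $\sys{G}{\alpha\Delta}$ is well-posed, and $\ip{(y,\alpha\Delta(y))}{\Pi(y,\alpha\Delta(y))}\geq0$ for all square integrable $y$. If there is $\epsilon>0$ such that $\ip{(Gu,u)}{\Pi(Gu,u)}\leq-\epsilon\|u\|_2^2$ for all square integrable $u$, then $\sys{G}{\Delta}$ is stable.
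\end{theorem}

\subsection{Graphs}
Let $(\V,\E)$ be a finite simple graph with $n$ vertices and $m$ edges. Vertex $i$ has neighbour set $\N_i$, with $m_i:=|\N_i|\geq1$. The coordinates $z_{ij}$ of $z\in\Lt_2^{2m}$ are indexed by the ordered pairs $(i,j)$ with $j\in\N_i$, and $z_i:=(z_{ij})_{j\in\N_i}$. Three kinds of coordinate projection are used. The projection $C_i$ retains $z_i$; for $e=\{i,j\}\in\E$, $E_e$ retains $z_{ij}$ and $z_{ji}$; and $E_i:=\sum_{e\ni i}E_e$. Thus, $\sum_iC_i=I$ and $\sum_iE_i=2I$.

An operator $X$ is \emph{supported} on neighbourhood $i$ if $X=E_iXE_i$, and on edge $e$ if $X=E_eXE_e$. Its edge-wise part is $X^\circ:=\sum_{e\in\E}E_eXE_e$. For self-adjoint operators, write
\[
X\sqsubseteq Y\quad\text{if}\quad X-Y=\sum_{i\in\V}S_i\ \text{ for some bounded }S_i=E_iS_iE_i\preceq0,
\]
and $X\sqsubset Y$ if $X+\epsilon I\sqsubseteq Y$ for some $\epsilon>0$. These relations are transitive, are preserved by addition and positive scaling, and imply $\preceq$ and $\prec$, respectively. If $X=X^\circ\preceq0$, then $X\sqsubseteq0$.

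\begin{lemma}\label{lem:graph}
The following hold.
\begin{itemize}
\item[i)] Let $U_i$ be self-adjoint and supported on neighbourhood $i$, with $\sum_iU_i=0$. Then $U_i=\sum_{j\in\N_i}\Theta_{ij}$, where $\Theta_{ij}=-\Theta_{ji}$ is self-adjoint and supported on $\{i,j\}$.
\item[ii)] Let $F_i:=C_i+\beta(E_i-C_i)$, with $\beta\in\mathbb R$. The map $X\mapsto\sum_iF_iXF_i$ multiplies diagonal entries by $1+\beta^2$, and entries between $(i,j)$ and $(j,i)$ by $2\beta$. For $l\neq j$, it multiplies entries between $(i,j)$ and $(i,l)$ by $1$, and entries between $(i,j)$ and $(l,i)$ by $\beta$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\section{Networked system model and robust stability analysis}\label{sec:model}

The model is that of~\cite{MC1,MC2}. Agent $i\in\V$ is a stable linear system $H_i:\Lt_{2e}^{m_i}\to\Lt_{2e}$, with one input per neighbour. Its output reaches $j\in\N_i$ through a stable link $R_{ij}$, which may be nonlinear and time-varying. With
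\[
H:=\bigoplus_iH_i,\qquad T:=\bigoplus_i\mathbf 1_{m_i},\qquad R:=\bigoplus_{(i,j)}R_{ij},\qquad (Pz)_{ij}:=z_{ji},
\]
the network is $\sys{P}{R\circ T\circ H}$. The ideal network has $R=I$.

In~\cite{MC1,MC2}, the deviations $\alpha(R-I)\circ T$, $\alpha\in[0,1]$, satisfy an IQC with bounded self-adjoint multiplier $\Phi$, each block of which is block diagonal over the agents. It is convenient to work with the link outputs instead of the deviations. Define
\[
\Psi=\begin{bmatrix}\Psi_1&\Psi_2\\ \Psi_2^*&\Psi_3\end{bmatrix}
:=\begin{bmatrix}I&0\\-T&I\end{bmatrix}^*
\begin{bmatrix}\Phi_1&\Phi_2\\ \Phi_2^*&\Phi_3\end{bmatrix}
\begin{bmatrix}I&0\\-T&I\end{bmatrix}.
\]
Then $\Psi_k=\bigoplus_i\Psi_{k,i}$ for $k\in\{1,2,3\}$, $\Psi_3=\Phi_3$, and
\begin{equation}\label{eq:iqc}
\ip{(y,w)}{\Psi(y,w)}\geq0,\qquad w=R(Ty),\quad y\in\Lt_2^n .
\end{equation}
For a gain $t\geq0$, let
\begin{equation}\label{eq:Q}
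Q_t:=\begin{bmatrix}tH\\P\end{bmatrix}^*\Psi\begin{bmatrix}tH\\P\end{bmatrix}
=t^2H^*\Psi_1H+t(H^*\Psi_2P+P\Psi_2^*H)+P\Psi_3P .
\end{equation}
The \emph{monolithic certificate} of~\cite{MC1,MC2} is $Q_1\prec0$. It is shown there to imply robust stability, given stability of the ideal network and well-posedness along the homotopy from it. Likewise, $Q_t\prec0$ is the certificate for the agents $tH$. The supremum of the gains $t$ that a test certifies is called its gain margin.

Observe that $Q_1=\sum_iG_i$, where the self-adjoint $G_i$ is defined by
\[
\ip{z}{G_iz}:=\ip{y_i}{\Psi_{1,i}y_i}+2\ip{y_i}{\Psi_{2,i}w_i}+\ip{w_i}{\Psi_{3,i}w_i},\qquad y_i=H_iz_i,\quad w_i=(Pz)_i .
\]
Each $G_i$ is supported on neighbourhood $i$. This gives the relation $\sqsubset$ a decentralized meaning.

\begin{lemma}\label{lem:neutral}
$Q_1\sqsubset0$ if and only if there exist $\epsilon>0$, and self-adjoint link variables $\Theta_{ij}=-\Theta_{ji}$ supported on $\{i,j\}\in\E$, such that
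\begin{equation}\label{eq:NC}
G_i+\sum_{j\in\N_i}\Theta_{ij}+\epsilon E_i\preceq0,\qquad i\in\V .
\end{equation}
\end{lemma}
\begin{proof}
The left sides of \eqref{eq:NC} are supported on the respective neighbourhoods, and sum to $Q_1+2\epsilon I$. So \eqref{eq:NC} implies $Q_1\sqsubset0$. Conversely, given $Q_1+2\epsilon I=\sum_iS_i$ with $S_i=E_iS_iE_i\preceq0$, apply part~i) of Lemma~\ref{lem:graph} to $U_i=S_i-G_i-\epsilon E_i$.
\end{proof}

\section{Main result: Neighbourhood conditions with bounded conservativeness}\label{sec:main}

The proposed conditions test the monolithic certificate on one neighbourhood at a time, at an increased gain. The increase required is set by the following local property of the multiplier.

\begin{assumption}\label{ass}
$\Psi_3$ is diagonal, $\Psi_3\preceq0$, and the \emph{offset} $\theta\in[0,1]$ is such that
\begin{equation}\label{eq:offset}
\begin{bmatrix}\Psi_{1,i}&\sqrt{1-\theta^2}\,\Psi_{2,i}\\ \sqrt{1-\theta^2}\,\Psi_{2,i}^*&-\theta^2\Psi_{3,i}\end{bmatrix}\succeq0,\qquad i\in\V .
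\end{equation}
\end{assumption}

For $\theta=1$, the only requirement added by \eqref{eq:offset} is $\Psi_1\succeq0$, which says that the failed links $R=0$ satisfy \eqref{eq:iqc}. Dynamic multipliers are allowed, and they may differ between links. The basic example is the sector with centre $c$ and radius $\rho>0$, where $|1-c|\leq\rho$. This is the set of links with $\|R_{ij}(y)-cy\|_2\leq\rho\|y\|_2$ for all $y\in\Lt_2$. For any weights $\lambda_{ij}>0$, these satisfy \eqref{eq:iqc} with
\begin{equation}\label{eq:sector}
\ip{(y,w)}{\Psi(y,w)}=\sum_{(i,j)}\lambda_{ij}\big(\rho^2\|y_i\|_2^2-\|w_{ij}-cy_i\|_2^2\big).
\end{equation}
If the sector contains zero, then Assumption~\ref{ass} holds with $\theta=|c|/\rho$, since $(\rho^2-c^2)\theta^2=(1-\theta^2)c^2$.

Given $\kappa\geq1$, the neighbourhood conditions are that for each $i\in\V$, there exists $\epsilon_i>0$ such that
\begin{equation}\label{eq:star}
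E_iQ_\kappa E_i+\epsilon_iE_i\preceq0 .
\end{equation}
Condition $i$ involves $2m_i$ scalar signals, and the data of agent $i$ and its neighbours. No variables are shared. In what follows,
\[
A:=\kappa^2H^*\Psi_1H,\qquad B:=\kappa(H^*\Psi_2P+P\Psi_2^*H),\qquad D:=-P\Psi_3P,
\]
so that $Q_\kappa=A+B-D$ and $\kappa^2Q_1=A+\kappa B-\kappa^2D$.

Summing the conditions \eqref{eq:star} counts the feedback $B^\circ$ around each edge twice. The key to the sharp factor is part~ii) of the next lemma, in which this feedback is not counted at all.

\begin{lemma}\label{lem:key}
Suppose Assumption~\ref{ass} holds, and \eqref{eq:star} holds for all $i\in\V$. Then for every $\beta>0$:
\begin{itemize}
\item[i)] $A+\beta^2A^\circ+\beta(B+B^\circ)-(1+\beta^2)D\sqsubset0$;
\item[ii)] $A+\beta(B-B^\circ)-(1+\beta^2)D\sqsubset0$, provided $H$ and $\Psi$ are time-invariant.
\end{itemize}
\end{lemma}
\begin{proof}
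See Appendix.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let
\[
\kappa:=\begin{cases}1+\theta&\text{if $H$ and $\Psi$ are time-invariant},\\ (2+\theta)/(2-\theta)&\text{otherwise}.\end{cases}
\]
Then each of the following statements implies the next:
\begin{itemize}
\item[a)] $Q_\kappa\prec0$;
\item[b)] the neighbourhood conditions \eqref{eq:star} hold for all $i\in\V$;
\item[c)] the conditions \eqref{eq:NC} are feasible;
\item[d)] $Q_1\prec0$, and $\sys{P}{R\circ T\circ H}$ is stable for every stable $R$ that satisfies \eqref{eq:iqc} and makes $\sys{HP}{\alpha R\circ T}$ well-posed for all $\alpha\in[0,1]$.
\end{itemize}
\end{theorem}
\begin{proof}
Restriction to the range of $E_i$ shows that a) implies b).

Suppose b) holds. By Lemma~\ref{lem:neutral}, c) amounts to $Q_1\sqsubset0$. If $\theta=0$, then $\kappa=1$, and \eqref{eq:offset} forces $\Psi_2=0$. In that case $Q_1=\sum_iC_iQ_1C_i\sqsubset0$ by b). So let $\theta>0$, and put
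\[
\eta:=\frac{1-\theta^2}{\theta^2},\qquad \xi:=\frac{\theta}{1+\theta},\qquad \zeta:=\kappa\xi,\qquad\text{whereby}\quad\eta\xi^2+2\xi=1 .
\]
For $s\in\mathbb R$, evaluate \eqref{eq:offset} at $\big(\kappa H_iz_i,\,-s\theta^{-2}\sqrt{1-\theta^2}\,(Pz)_i\big)$. The result is a non-negative form in $E_iz$, and summing over $i$ gives
\begin{equation}\label{eq:Pi}
\Pi(s):=A-\eta sB+\eta s^2D\sqsupseteq0 .
\end{equation}
For $\beta>0$, define
\[
X_\beta:=A+\beta B-(\eta\zeta^2+2\beta\zeta)D=\Pi(\zeta)+(\beta+\eta\zeta)(B-2\zeta D),
\]
and note that $X_\kappa=\kappa^2Q_1$. It suffices to find $\beta\in(0,\kappa]$ with $X_\beta\sqsubset0$. Indeed, \eqref{eq:Pi} then yields $B-2\zeta D\sqsubset0$, and so $X_\kappa=X_\beta+(\kappa-\beta)(B-2\zeta D)\sqsubset0$.

In the time-invariant case, $\zeta=\theta$. Take $\beta=\theta$, so that $\eta\zeta^2+2\beta\zeta=1+\theta^2$. The average of the two inequalities in Lemma~\ref{lem:key} is $X_\theta+\frac12\theta^2A^\circ\sqsubset0$. Since $A^\circ\sqsupseteq0$, it follows that $X_\theta\sqsubset0$.

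In the general case, take $\beta=\theta/(2-\theta)$, so that $\kappa=1+2\beta$. Restricting \eqref{eq:star} to single edges gives $A^\circ+B^\circ-D\preceq0$. Here $A^\circ$ and $D$ are diagonal, and $B^\circ$ has zero diagonal. Changing the sign of one coordinate on each edge therefore gives $A^\circ-B^\circ-D\preceq0$. From \eqref{eq:Pi},
\begin{equation}\label{eq:Pi0}
\Pi(-\xi)^\circ=A^\circ+\eta\xi B^\circ+\eta\xi^2D\succeq0 .
\end{equation}
Subtracting these two inequalities, and using $1+\eta\xi^2=2\xi(1+\eta\xi)$, yields $B^\circ\succeq-2\xi D$. Since $\beta\eta\xi=(1-\theta)/(2-\theta)<1$, another use of \eqref{eq:Pi0} gives
\[
\beta^2A^\circ+\beta B^\circ\succeq\beta(1-\beta\eta\xi)B^\circ-\beta^2\eta\xi^2D\succeq-(2\beta\xi-\beta^2\eta\xi^2)D .
\]
These operators equal their edge-wise parts, so $\succeq$ can be replaced by $\sqsupseteq$. Part~i) of Lemma~\ref{lem:key} now implies $A+\beta B-\gamma D\sqsubset0$, where
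\[
\gamma:=1+\beta^2+2\beta\xi-\beta^2\eta\xi^2=1+2\xi\beta(1+\beta).
\]
On the other hand, $\eta\zeta^2+2\beta\zeta=\kappa^2-2\xi\kappa(1+\beta)$. This exceeds $\gamma$ by $2(1+\beta)\big(2\beta-\xi(1+3\beta)\big)$, which is zero for the given $\beta$ and $\xi$. Hence $X_\beta\sqsubset0$, and c) holds in both cases.

Finally, suppose c) holds. Then $Q_1\prec0$ by Lemma~\ref{lem:neutral}. For $w=R(Ty)$, the function $\alpha\mapsto\ip{(y,\alpha w)}{\Psi(y,\alpha w)}$ is concave because $\Psi_3\preceq0$. It is non-negative at $0$ because $\Psi_1\succeq0$, and at $1$ by \eqref{eq:iqc}, and thus on $[0,1]$. Further, $\ip{(HPw,w)}{\Psi(HPw,w)}=\ip{Pw}{Q_1Pw}$ for all $w\in\Lt_2^{2m}$. So $\sys{HP}{R\circ T}$ is stable by Theorem~\ref{thm:iqc}. The network equations are $v=Pw+d_v$ and $w=R(THv)+d_w$. Via $y=Hv$, their solutions correspond bijectively to those of $\sys{HP}{R\circ T}$ with inputs $(Hd_v,d_w)$. This gives d).
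\end{proof}

Applying Theorem~\ref{thm:main} to $tH$ shows that the gain margins of \eqref{eq:star} and \eqref{eq:NC} are both at least $1/\kappa$ times the monolithic margin. Stability of the ideal network is not assumed. For sectors, the comparison extends from the monolithic certificate to robust stability itself.

\begin{corollary}\label{cor}
Let $H$ have a strictly proper rational transfer function. Consider a sector with $\theta=|c|/\rho\leq1$, and let $\kappa=1+\theta$. If the network with agents $\kappa H$ is stable for all linear, possibly time-varying, links in the sector, then there exist weights in \eqref{eq:sector} for which \eqref{eq:star} holds for all $i\in\V$.
\end{corollary}
\begin{proof}
The following converse is known; see~\cite[Ch.~9 and App.~B]{DP}, and also~\cite{MT,shamma}. If $G$ is stable and rational, and $I-\Delta G$ has a stable inverse for every diagonal causal linear $\Delta$ with $\|\Delta\|\leq1$, then $\|\Lambda^{1/2}G\Lambda^{-1/2}\|<1$ for some constant diagonal $\Lambda\succ0$.

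Let $M:=P-c\kappa TH$. The hypothesis with $R=cI$ shows that $M^{-1}$ is stable. With $G:=\rho\kappa THM^{-1}$ and $R=cI+\rho\Delta$, one has $P-\kappa RTH=(I-\Delta G)M$, so the converse applies. Take the diagonal entries of $\Lambda$ as weights. Then $Q_\kappa=M^*(G^*\Lambda G-\Lambda)M\prec0$, which is a).
\end{proof}

It is shown next that $1+\theta$ cannot be improved by using larger neighbourhoods or shared variables. Fix a sector, and let $\theta=|c|/\rho$, which may now exceed one. An \emph{instance} consists of a graph, time-invariant agents with integrable impulse responses, and weights in \eqref{eq:sector}. A \emph{local test} of radius $r$ is any rule that accepts or rejects the radius-$r$ ball around an agent, given the model data and arbitrary auxiliary labels on the vertices and links of that ball. The rule is anonymous, in the sense that it is invariant under isomorphisms of labelled balls. An instance \emph{passes} if some labelling makes the rule accept at every agent.

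The test is \emph{sound} if, for each instance that passes, $P-RT\hat H(0)$ is nonsingular for all constant link gains $R_{ij}\in[c-\rho,c+\rho]$. Any test that implies robust stability is sound. So is any test that implies $Q_1\prec0$, because a null vector $z$ would satisfy $z^*\hat Q_1(0)z\geq0$.

\begin{theorem}\label{thm:lower}
Consider a sound local test of any radius. Let $\kappa>0$, with $\kappa<1+\theta$ if $\theta\leq1$, and $\kappa$ arbitrary if $\theta>1$. Then some instance does not pass, although for every $t\in(0,\kappa]$, $Q_t\prec0$ and the ideal network with agents $tH$ is stable.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

As such, for sector bounded links and time-invariant agents, the optimal worst-case factor is exactly $1+\theta$ if the sector contains zero, and it is infinite otherwise. The degrees of the graphs in the proof grow as the limit is approached. It is also shown in the Appendix that no finite factor is possible if diagonality of $\Psi_3$ is dropped from Assumption~\ref{ass}.

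The conditions of~\cite[Prop.~1]{MC2} are now recalled for comparison. Let $L:=I-P$, $K_i:=E_iL=LE_i$,
\[
\Xi_1:=\begin{bmatrix}H\\I\end{bmatrix}^*\Psi\begin{bmatrix}H\\I\end{bmatrix},\qquad
\Xi_2:=-H^*\Psi_2-\Psi_3,\qquad Z_i:=E_i\big(\Psi_3-\tfrac12\Psi_3^\circ\big)E_i .
\]
In this notation, the requirement is that for each $i\in\V$, there exists $\epsilon_i>0$ such that
\begin{equation}\label{eq:old}
S_i:=C_i\Xi_1+\tfrac12(\Xi_2K_i+K_i\Xi_2^*)+K_iZ_iK_i+\epsilon_iC_i\preceq0 .
\end{equation}
The proof given there establishes $\sum_iS_i=Q_1+\sum_i\epsilon_iC_i$. The next result does not need Assumption~\ref{ass}.

\begin{proposition}\label{prop:old}
If \eqref{eq:old} holds for all $i\in\V$, then \eqref{eq:NC} is feasible, and $\Xi_2$ is diagonal.
\end{proposition}
\begin{proof}
If $E_iz=0$, then $C_iz=K_iz=0$, and so $\ip{z}{S_iz}=0$. Since $S_i\preceq0$, this forces $S_iz=0$. Thus $S_i=E_iS_iE_i$, whereby $Q_1\sqsubset0$, and Lemma~\ref{lem:neutral} applies. Moreover, $0=2(I-E_i)S_i=(I-E_i)\Xi_2K_i$. For $j\in\N_i$ and $l\in\N_j\setminus\{i\}$, the entry of the last operator in row $(j,l)$ and column $(j,i)$ is the corresponding entry of $\Xi_2$. As $\Xi_2$ is block diagonal over the agents, all its off-diagonal entries vanish.
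\end{proof}

The link-wise conditions of~\cite[Prop.~1]{MC1} also imply \eqref{eq:NC}. By the same argument, each of their left sides is supported on its edge. These sum to $Q_1-LSL$ plus a positive diagonal matrix, for some block diagonal $S\preceq0$, and $LSL=\sum_iLC_iSC_iL\sqsubseteq0$.

To illustrate, consider the example in~\cite{MC2}. The graph is a path with $n=10$, each entry of each $H_i$ is $1/(s+25)$, and the links lie in the sector $[-1,1.15]$. The multiplier is \eqref{eq:sector} with $c=0.075$, $\rho=1.075$ and $\lambda_{ij}=2$, so that $\theta=3/43$ and $\kappa=46/43$. Since $\Psi_{2,i}=0.15\,\mathbf 1_{m_i}'$, the operator $\Xi_2$ is not diagonal, for $H$ or any positive multiple of it. By Proposition~\ref{prop:old}, the conditions \eqref{eq:old} certify no positive gain. In particular, they cannot hold exactly as stated, although numerical feasibility is reported in~\cite{MC2}.

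Now apply \eqref{eq:star} to the agents $tH$, and let $h=\kappa t/25$. For $z=E_iz$, put $x=\|z_i\|_2$ and $w=\|(Pz)_i\|_2$. Each entry of $\kappa tH$ has gain at most $h$, so the Cauchy--Schwarz inequality bounds half of the tested form by
\[
(4.6h^2-1)x^2+0.45h\,xw+(2.3h^2-1)w^2 .
\]
This is negative definite for $h\leq0.46$, so every gain $t\leq10.75$ is certified. No certificate can reach $t=25/(2.3\cos(\pi/11))\approx11.33$, at which the constant links $R_{ij}=1.15$ produce a pole at zero.

The sector in this example is nearly symmetric, and the small-gain test also does well, giving $t<25/2.3\approx10.87$. However, that test has no guarantee like Theorem~\ref{thm:main}. For two agents with static gains $1$ and $-1$, the sector $[0,1]$, and unit weights, it requires $t<1$. By contrast, $Q_t=-I$ for all $t$, so \eqref{eq:star} holds at every gain.

\section{Conclusions}\label{sec:conc}
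For link-wise multipliers that admit link failure, in the sense of Assumption~\ref{ass}, the monolithic IQC certificate can be checked one neighbourhood at a time with a bounded loss of gain margin. For time-invariant data the loss is at most $1+\theta\leq2$, and for sectors this is optimal among anonymous local tests over all graphs. Optimality of the factor $(2+\theta)/(2-\theta)$ for time-varying data is not claimed. The best factor under a bound on the degree also remains to be determined.

\section*{Appendix}

\noindent\textbf{\emph{Proof of Lemma~\ref{lem:graph}.}}
i) The block $E_eU_iE_f$ vanishes unless $i\in e\cap f$. Distinct edges have at most one common vertex, so $\sum_iU_i=0$ forces $E_eU_iE_f=0$ for $e\neq f$. For $e=\{i,j\}$, take $\Theta_{ij}:=E_eU_iE_e$. Then $\Theta_{ij}+\Theta_{ji}=E_e(\sum_kU_k)E_e=0$.

ii) The diagonal matrix $F_k$ has entry $f_k(i,j)$ equal to $1$ if $k=i$, to $\beta$ if $k=j$, and to $0$ otherwise. The entry of $X$ between coordinates $u$ and $v$ is multiplied by $\sum_kf_k(u)f_k(v)$, which takes the stated values. \hfill$\square$

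\medskip
\noindent\textbf{\emph{Proof of Lemma~\ref{lem:key}.}}
Let $\epsilon:=\min_i\epsilon_i$.

i) Each $F_i(Q_\kappa+\epsilon I)F_i$ is negative semi-definite and supported on neighbourhood $i$, and $\sum_iF_i^2=(1+\beta^2)I$. Hence $\sum_iF_iQ_\kappa F_i\sqsubset0$. The operator $D$ is diagonal. The entries of $A$ join $(i,j)$ to $(i,l)$, and those of $B$ join $(i,j)$ to $(l,i)$. In both cases, the entries with $l=j$ form the edge-wise part. By part~ii) of Lemma~\ref{lem:graph}, the map $X\mapsto\sum_iF_iXF_i$ takes $A$, $B$ and $D$ to $A+\beta^2A^\circ$, $\beta(B+B^\circ)$ and $(1+\beta^2)D$, respectively.

ii) The symbols satisfy \eqref{eq:star} at almost every frequency. Fix such a frequency. Let $h_{ij}$, $p_{ij}$, $d_{ij}$ and $\psi_i\geq0$ be the scalar entries of the symbols of $\kappa H_i$, $\Psi_{2,i}$, $D$ and $\Psi_{1,i}$, respectively. For $z\in\mathbb C^{2m}$, with $y_i=\sum_jh_{ij}z_{ij}$,
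\begin{equation}\label{eq:freq}
z^*\hat Q_\kappa z=\sum_{i\in\V}\Big(\psi_i|y_i|^2+2\,\mathrm{Re}\,\bar y_i\sum_{j\in\N_i}p_{ij}z_{ji}-\sum_{j\in\N_i}d_{ij}|z_{ij}|^2\Big).
\end{equation}
Let $N$ be the symbol of $A+\beta(B-B^\circ)-(1+\beta^2)D$. Let $\tilde N$ be the real symmetric matrix obtained by replacing each off-diagonal entry of $N$ by its modulus. Given an entrywise non-negative $x\in\mathbb R^{2m}$, put
\[
s_i:=\sum_{j\in\N_i}|h_{ij}|x_{ij},\qquad o_i:=\sum_{j\in\N_i}|p_{ij}|x_{ji},\qquad b_{ij}:=|h_{ij}p_{ij}|x_{ij}x_{ji}.
\]
Removing $B^\circ$ removes the terms $b_{ij}$ from the product $s_io_i$, so
\begin{equation}\label{eq:maj}
x'\tilde Nx\leq\sum_{i\in\V}(\psi_is_i^2+2\beta s_io_i)-\sum_{(i,j)}\big(2\beta b_{ij}+(1+\beta^2)d_{ij}x_{ij}^2\big).
\end{equation}
For each $i$, choose a separate vector $z^{(i)}=E_iz^{(i)}$ with moduli $|z^{(i)}_{ij}|=x_{ij}$ and $|z^{(i)}_{ji}|=\beta x_{ji}$, $j\in\N_i$. Choose the phases to make $h_{ij}z^{(i)}_{ij}$ and $p_{ij}z^{(i)}_{ji}$ real and non-negative. At this vector, the summand of agent $i$ in \eqref{eq:freq} equals
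\[
\psi_is_i^2+2\beta s_io_i-\sum_{j\in\N_i}d_{ij}x_{ij}^2 .
\]
The summand of a neighbour $j$ involves only $z^{(i)}_{ji}$ and $z^{(i)}_{ij}$. Since $\psi_j\geq0$, it is at least $-2\beta b_{ji}-\beta^2d_{ji}x_{ji}^2$. All other summands vanish. Summed over $i$, these lower bounds give exactly the right side of \eqref{eq:maj}. Therefore,
\[
x'\tilde Nx\leq\sum_i(z^{(i)})^*\hat Q_\kappa z^{(i)}\leq-\epsilon|x|^2 .
\]
The off-diagonal entries of $\tilde N$ are non-negative, so replacing the entries of a real vector by their moduli cannot decrease this form. Hence $\tilde N\preceq-\epsilon I$.

The matrix $M:=-\tilde N-\frac\epsilon2I$ is positive definite, with non-positive off-diagonal entries. Its inverse is therefore entrywise non-negative, and $\pi:=M^{-1}\mathbf 1_{2m}$ has positive entries. Enumerate the coordinates by $u,v$. Row $u$ of $M\pi=\mathbf 1_{2m}$ reads
\begin{equation}\label{eq:row}
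M_{uu}=\frac1{\pi_u}+\sum_{v\neq u}|N_{uv}|\frac{\pi_v}{\pi_u},
\end{equation}
and so
\[
z^*\big(N+\tfrac\epsilon2I\big)z=-\sum_u\frac{|z_u|^2}{\pi_u}
-\sum_{u<v}\Big[|N_{uv}|\Big(\frac{\pi_v}{\pi_u}|z_u|^2+\frac{\pi_u}{\pi_v}|z_v|^2\Big)-2\,\mathrm{Re}\,\bar z_uN_{uv}z_v\Big].
\]
Each square bracket is non-negative. It vanishes unless $u$ and $v$ lie in a common neighbourhood, which can be selected independently of frequency. The vector $\pi$ is measurable and even in $\omega$, and all coefficients are essentially bounded by virtue of \eqref{eq:row}. The terms thus define bounded time-invariant operators, each negative semi-definite and supported on a neighbourhood. This proves ii). \hfill$\square$

\medskip
\noindent\textbf{\emph{Proof of Theorem~\ref{thm:lower}.}}
A family of instances is described first. Let $K\in\mathbb R^{n\times n}$ have non-zero entries exactly on the edges of the graph, with $|K_{ij}|=|K_{ji}|$ and $\sum_j|K_{ij}|=1$; hence $\|K\|\leq1$. For $g>0$ and $\nu\in(0,1]$, let entry $j$ of $H_i$ be $gK_{ij}(s+1)^{-\nu}$, which has an integrable impulse response. Let $\lambda_{ij}=|K_{ij}|$. For $t\in(0,\kappa]$ and $\mathrm{Re}\,s\geq0$, the number $\varphi=tg(s+1)^{-\nu}$ lies in the compact set
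\[
\Omega:=\{0\}\cup\{\varphi\in\mathbb C\mid 0<|\varphi|\leq\kappa g,\ |\arg\varphi|\leq\nu\pi/2\}.
\]
Suppose that
\begin{equation}\label{eq:smin}
\sigma_{\min}(I-c\varphi K)>\rho|\varphi|,\qquad\varphi\in\Omega .
\end{equation}
Given $z\neq0$, put $y_i=\varphi\sum_jK_{ij}z_{ij}$, $u_{ij}=z_{ij}-cy_j$, and $U=\sum_{(i,j)}|K_{ij}||u_{ij}|^2$. Then $z^*\hat Q_tz=\rho^2|y|^2-U$. This is negative if $y=0$. Otherwise $\varphi\neq0$, and $((I-c\varphi K)y)_i=\varphi\sum_jK_{ij}u_{ij}$. So \eqref{eq:smin} and the Cauchy--Schwarz inequality give $\rho^2|y|^2<U$. By compactness of $\Omega$, $Q_t\prec0$. Since $|1-c|\leq\rho$, \eqref{eq:smin} also makes $I-\varphi K$ nonsingular on $\Omega$. Its inverse is then bounded and analytic for $\mathrm{Re}\,s>0$, so the ideal network with agents $tH$ is stable. It remains to find an instance that satisfies \eqref{eq:smin} and does not pass.

Let $r$ be the radius of the test. For each $d\geq3$, there is a $d$-regular graph $\mathcal G_0$ of girth greater than $2r+3$~\cite{ES}. Passing to its bipartite double cover, it can be taken bipartite. Every bipartite $d$-regular graph has a symmetric $\pm1$ signing $\Sigma$ of its adjacency matrix with $\|\Sigma\|\leq2\sqrt{d-1}$~\cite{MSS}. Put $\delta:=2\sqrt{d-1}/d$, which tends to zero as $d$ grows.

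Let $\mathcal G_1$ have vertices $(i,\tau)$, $\tau=\pm1$, and edges $\{(i,\tau),(j,\tau\Sigma_{ij})\}$ for $\{i,j\}$ in $\mathcal G_0$. Let $\Sigma_1$ carry the entry $\Sigma_{ij}$ on each such edge. The vector $q$ with $q_{(i,\tau)}=\tau$ satisfies $\Sigma_1q=dq$. As $\mathcal G_1$ is bipartite, $-d$ is also an eigenvalue of $\Sigma_1$. By the girth condition, $(i,\tau)\mapsto i$ is an isomorphism on balls of radius $r+1$. So if an instance on $\mathcal G_0$ passes, then so does its lift, obtained by copying the data and labels to $\mathcal G_1$. The same holds for the Cartesian products of $\mathcal G_0$ and $\mathcal G_1$ with a single edge.

Suppose $\theta\leq1$. Take $K=\Sigma/d$, $\nu=1$ and $g=1/(\rho+|c|)$. Then $\sigma_{\min}(I-c\varphi K)\geq1-|c\varphi|\delta$, so \eqref{eq:smin} holds when $\kappa(1+\theta\delta)<1+\theta$. This is true for large $d$. In the lift, give all links the gain $R_0$, where $R_0$ is an endpoint of the sector with $|R_0|=1/g$. The zero-frequency loop matrix $R_0g\Sigma_1/d$ has eigenvalue $1$, so $P-RT\hat H(0)$ is singular. By soundness the lift does not pass, and neither does the original instance.

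Suppose $\theta>1$. Then $a:=c-\rho>0$. With $b:=c+\rho$, choose $\mu$ such that
\[
1/\theta<\mu<(1+1/\theta)/2=b/(a+b).
\]
On the product of a single edge with $\mathcal G_0$, take
\[
K=\mu J\otimes I+(1-\mu)W\otimes\Sigma/d,\qquad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad W=\begin{bmatrix}1&0\\0&-1\end{bmatrix},
\]
and $g=\big(b^2(1-\mu)^2-a^2\mu^2\big)^{-1/2}$. The matrix $J$ is normal, with eigenvalues $\pm\jmath$. For $0\neq\varphi\in\Omega$, one has $|1/\varphi\mp\jmath c\mu|\geq c\mu\cos(\nu\pi/2)$, and thus,
\[
\sigma_{\min}(I-c\varphi K)\geq c|\varphi|\big(\mu\cos(\nu\pi/2)-\delta\big).
\]
Since $c\mu>\rho$, \eqref{eq:smin} holds for small $\nu$ and large $d$. In the lift, give gain $a$ to the links of $J\otimes I$, and gain $b$ to the rest. On vectors $v\otimes q$, $v\in\mathbb R^2$, the zero-frequency loop matrix acts as $g(a\mu J+b(1-\mu)W)$, which has eigenvalues $\pm1$. As before, the instance does not pass. \hfill$\square$

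\medskip
\noindent\textbf{\emph{Non-diagonal $\Psi_3$.}}
Let $\kappa>0$ be arbitrary, and take the first construction above with $c=0$ and $\rho=g=1$. Write $w_i=\bar w_i\mathbf 1_d+w_i^\perp$, where $\bar w_i$ is the mean of the entries of $w_i$. Use the multiplier with form
\[
\|y\|_2^2-\tfrac1d\|w\|_2^2-\tfrac{2\kappa^2}{d}\|w^\perp\|_2^2 .
\]
It is valid when the links leaving each agent are identical, with gain at most one. It satisfies Assumption~\ref{ass} with $\theta=0$, apart from diagonality. For $y=tHPw$ and $t\leq\kappa$,
\[
\|y\|_2\leq\kappa\big(\delta\|w\|_2+\|w^\perp\|_2\big)/\sqrt d ,
\]
so $Q_t\prec0$ once $2\kappa^2\delta^2<1$. However, in the lift with ideal links, $P-T\hat H(0)$ is singular. So no local test that implies robust stability, or $Q_1\prec0$, certifies $H$.

\end{document}
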